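# APPROXIMATION OF ACHIEVABLE PERFORMANCE BY FEW PRIORITY RULES: SHARP BOUNDS FOR MULTICLASS QUEUEING SYSTEMS

Claude

*Autonomous unpublished manuscript*

This paper studies queueing systems with $J$ customer classes whose performance space, the set of achievable vectors of expected sojourn times, is a scaled base of a polymatroid. Every achievable vector is a randomization of at most $J$ absolute priority rules. We determine how many rules are needed when a small error is tolerated. In every such system, $k$ equally likely rules bring each class to its target within a fraction $1/k$ of its range of sojourn times, however large $J$ is. M/M/1 examples show that this fraction cannot be lowered. For preemptive M/M/1 systems with a common service rate and load $\rho$, we then consider the least number of rules with which the error vanishes, for all targets, as the individual classes become small. This number is exactly $\lceil 1/(1-\rho)\rceil+1$ when $\rho>8/9$. At any other load it equals this value or exceeds it by one, and at $\rho=1/2$ the extra rule is needed.

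---

Production facilities and communication networks often serve a great many products or subscribers, each with its own service level requirement. The simplest way to operate such a system is to rank the classes in a fixed list. One list rarely meets all requirements, since the classes at its end absorb most of the congestion. It is therefore natural to alternate among several lists, and to ask how many must be maintained.

Federgruen and Groenevelt (1988) show, for broad families of systems with exponential service times, that the performance space is a scaled base of a polymatroid whose extreme points correspond to the absolute priority rules. They deduce from Carathéodory's theorem that $J+1$ rules suffice for any target. The performance space lies in a hyperplane, so $J$ rules suffice as well. When its dimension is $J-1$, almost every target needs that many. A count of dimensions, however, says nothing about targets that need only be met approximately.

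We obtain two results, and in both the number of rules is independent of $J$. Let $\Delta_j$ be the difference between the expected sojourn times of class $j$ when ranked last and when ranked first.

(a) In every system with the polymatroid structure, $\lceil 1/\epsilon\rceil$ equally likely rules meet any achievable target to within $\epsilon\Delta_j$ for all classes simultaneously. No smaller number suffices for all such systems, even if unequal probabilities are allowed.

(b) Consider preemptive M/M/1 systems with a common service rate and load $\rho>8/9$. With $k\ge 1+1/(1-\rho)$ rules, the error tends to zero with the largest class load, uniformly over all targets. With fewer rules it does not. At lower loads we locate the threshold to within one rule, and we show that the formula fails at $\rho=1/2$.

At 90 percent load, for example, eleven lists reproduce any achievable vector as accurately as desired, provided the classes are small enough. With ten lists, some class is in the limit at least 9 percent worse off than under FIFO.

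Coffman and Mitrani (1980) describe the performance space of M/M/1 systems, and Shanthikumar and Yao (1992) extend the polymatroid structure to all systems that obey strong conservation laws. Bertsimas, Paschalidis and Tsitsiklis (1995) show for branching bandits that $L+1$ rules suffice to optimize a linear cost under $L$ side constraints. This gives no reduction when every class has a constraint. Approximate versions of Carathéodory's theorem (Althöfer 1994; Mirrokni et al. 2017) yield the accuracy in (a) with $O(\epsilon^{-2}\log J)$ rules. For *matroids*, whose extreme points are 0–1 vectors, the upper bound in (a) follows from the integrality theorems of Edmonds (1970); see Nguyen and Vohra (2024) for related bounds on 0–1 polytopes. Integrality does not suffice here, because an integer point of a polymatroid need not be extreme.

Result (b) draws on the theory of random variables with given marginals and a constant sum. The theorem of Wang and Wang (2011) gives the number $1+1/(1-\rho)$ for the single target that treats all classes alike. Mao, Wang and Wang (2019) show that averages of three uniform variables realize every distribution dominated by the uniform in convex order, which corresponds to the light traffic limit of our problem. The difficulty in (b) is to reach *all* targets at a positive load with no more rules than the equitable target requires.

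Section 1 fixes the model. Section 2 proves (a). Section 3 establishes the decomposition lemmas on which (b) rests, and Section 4 proves (b).

## 1. Absolute Priority Rules and the Performance Space

Let $E=\{1,\dots,J\}$. Class $j$ has load $\rho_j>0$ and expected sojourn time $W_j$. For $x\in\mathbb R^J$ and $S\subset E$, write $x(S)=\sum_{j\in S}x_j$.

**Definition 1.** A system is a *polymatroid system* if there is a supermodular function $A$ on $2^E$, with $A(\varnothing)=0$, such that

(a) $W$ is achievable if and only if $(\rho_1W_1,\dots,\rho_JW_J)$ belongs to
$$X=\{x:\ x(S)\ge A(S)\text{ for all }S\subset E,\ x(E)=A(E)\};$$

(b) an absolute priority rule that ranks exactly the classes of $S$ above class $j$ gives $\rho_jW_j=A(S\cup\{j\})-A(S)$.

Examples, under preemptive work conserving rules and provided the long-run averages exist, are single server systems with exponential service times and general exogenous arrivals, and M/M/c systems with a common service rate (Federgruen and Groenevelt). There, $A(S)$ is the average work in the system when only the classes in $S$ are admitted.

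Every $x\in X$ satisfies $A(\{j\})\le x_j\le A(E)-A(E\setminus\{j\})$. Thus $W_j$ ranges over an interval of length
$$\Delta_j=[A(E)-A(E\setminus\{j\})-A(\{j\})]/\rho_j .$$

Let $W^\pi$ be the performance vector of the absolute priority rule $\pi$. A *randomization of $k$ rules* uses rules $\pi_1,\dots,\pi_k$, not necessarily distinct, with probabilities $\theta_1,\dots,\theta_k$. Its performance vector is $\sum_i\theta_iW^{\pi_i}$.

By an *M/M/1 system* we always mean a preemptive system with independent Poisson arrivals, common service rate 1 and load $\rho=\sum_j\rho_j<1$. We write
$$R=\frac1{1-\rho},\qquad \alpha(v)=\frac v{1-v},\qquad g(v)=\alpha'(v)=\frac1{(1-v)^2}.$$
Here $A(S)=\alpha(\sum_{j\in S}\rho_j)$, and FIFO gives $W_j=R$ for all $j$. If the classes ranked above $j$ have total load $v$, we say that $j$ *occupies* the interval $[v,v+\rho_j]$. Then
$$W_j^\pi=\frac1{(1-v)(1-v-\rho_j)}=\frac1{\rho_j}\int_v^{v+\rho_j}g(x)\,dx. \tag{1}$$

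## 2. Approximation of the Performance Space in General Systems

The next proof starts from an extreme point, as does the Shapley–Folkman lemma (see Starr 1969). It then rounds along a forest, an idea familiar from Lenstra, Shmoys and Tardos (1990).

**Theorem 1** (Sufficiency of $k$ Rules). *Let $W$ be achievable in a polymatroid system, and let $\theta_1,\dots,\theta_k>0$ sum to one. There are absolute priority rules $\pi_1,\dots,\pi_k$ with*
$$\Big|\sum_{i=1}^k\theta_iW_j^{\pi_i}-W_j\Big|\le\Delta_j\max_i\theta_i,\qquad j\in E.$$
*In particular, equal probabilities give errors of at most $\Delta_j/k$.*

**Proof.** Let $x_j=\rho_jW_j$. The polytope
$$Y=\Big\{(y^1,\dots,y^k)\in X^k:\ \sum_i\theta_iy^i=x\Big\}$$
contains $(x,\dots,x)$. Fix an extreme point $(y^1,\dots,y^k)$ of $Y$.

Call $S$ *tight* for $i$ if $y^i(S)=A(S)$. By supermodularity, the sets tight for $i$ are closed under union and intersection. For each $i$, choose a maximal chain $\varnothing=S_0\subset S_1\subset\dots\subset S_m=E$ of tight sets, and call the differences $S_l\setminus S_{l-1}$ the *blocks* of $i$. Every tight set $T$ is a union of blocks. Otherwise $S_{l-1}\cup(T\cap S_l)$ would extend the chain for some $l$.

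Form a bipartite graph with one node for each class and one for each pair $(i,B)$, where $B$ is a block of $i$. Join $j$ to $(i,B)$ when $j\in B$. We claim that this graph is a forest.

Suppose it has a cycle $j_1,(i_1,B_1),j_2,\dots,j_r,(i_r,B_r),j_{r+1}=j_1$. For each $l$, add $\eta/\theta_{i_l}$ to coordinate $j_l$ of $y^{i_l}$, and subtract the same amount from its coordinate $j_{l+1}$. This preserves $\sum_i\theta_iy^i$. It also preserves the sum over every block, and hence every tight constraint. The change is nonzero for $\eta\neq0$, since the blocks of a given $i$ are disjoint. It is feasible for small $\eta$ of either sign, which contradicts extremality.

Rule $\pi_i$ will list the blocks of $i$ in the order of the chain. For $j\in B=S_l\setminus S_{l-1}$, the error
$$d_{ij}=\theta_i(\rho_jW_j^{\pi_i}-y_j^i)$$
then depends only on the order inside $B$, and $|d_{ij}|\le\theta_i\rho_j\Delta_j$. Since $S_{l-1}$ and $S_l$ are tight,
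$$A(S_{l-1}\cup\{j\})-A(S_{l-1})\ \le\ y_j^i\ \le\ A(S_l)-A(S_l\setminus\{j\}).$$
Thus $d_{ij}\le0$ if $j$ comes first in $B$, and $d_{ij}\ge0$ if it comes last. We order the blocks internally as follows.

*Step 0.* Root each tree at a class. Visit the classes in order of increasing distance from their roots, and apply Steps 1 and 2 to each class $j$.

*Step 1.* If $j$ is a root, set $d:=0$. Otherwise its parent $(i,B)$ has already been ordered; set $d:=d_{ij}$.

*Step 2.* For each child $(i,B)$ of $j$ in turn, place $j$ first in $B$ if $d\ge0$ and last if $d<0$. Order the rest of $B$ arbitrarily, and set $d:=d+d_{ij}$.

Each block is ordered exactly once. The two numbers added in Step 2 never have the same strict sign, so $|d|\le\rho_j\Delta_j\max_i\theta_i$ throughout. The final value of $d$ is $\sum_id_{ij}=\rho_j(\sum_i\theta_iW_j^{\pi_i}-W_j)$. ∎

For rational data and an oracle for $A$, the extreme point and the chains can be found by the ellipsoid method and submodular minimization (Grötschel, Lovász and Schrijver 1988). The rules are therefore computable in time polynomial in $J$, $k$ and the encoding length of the numbers involved.

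**Theorem 2** (Necessity of $k$ Rules). *Let $k\ge1$ and $\gamma<1/k$. There is an M/M/1 system with identical classes in which every randomization of $k$ rules makes some class $j$ exceed its FIFO sojourn time by more than $\gamma\Delta_j$. Such examples exist at any prescribed load $\rho\in(0,1)$ if the Poisson arrivals may be switched on and off together.*

**Proof.** With identical classes, let $W^-$, $W^+$ and $W^0$ be the sojourn times of a class when ranked first, when ranked last, and under FIFO. Put $\Delta=W^+-W^-$. Some rule has probability at least $1/k$, and its last class has overall sojourn time at least $W^-+\Delta/k$. It thus suffices to arrange that
$$(W^0-W^-)/\Delta<1/k-\gamma. \tag{2}$$
In an M/M/1 system with load $r$, we have $W^-=1/(1-r/J)$, $W^0=1/(1-r)$ and $W^+=W^0/(1-r+r/J)$. For $J\ge2$, the left side of (2) tends to $1/J$ as $r\uparrow1$. Hence (2) holds for $J$ large and $r$ close to 1.

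For the last assertion, take such a system with $r>\rho$. Let its arrivals be alternately on for $T$ time units and off for $T(r-\rho)/\rho$ time units. Suppose only the classes in $S$ are admitted. During an on period, the number of customers lies stochastically between that of the M/M/1 queue started empty and that of the stationary M/M/1 queue. Its expected integral over an off period is bounded uniformly in $T$. Hence $A(S)\to(\rho/r)\,\alpha(r|S|/J)$ as $T\to\infty$. The class loads carry the same factor $\rho/r$, so $W^-$, $W^0$ and $W^+$ converge to their previous values. Thus (2) holds for large $T$. ∎

## 3. Decomposition of the Sojourn Time Profile

By (1), a very small class at position $x\in[0,\rho]$ in an M/M/1 system has sojourn time close to $g(x)$. The map $g$ carries Lebesgue measure on $[0,\rho]$ to the measure with density
$$f(y)=\tfrac12y^{-3/2}$$
on $[1,R^2]$. In this section we divide this measure among the classes so that each share consists of $k$-tuples with a prescribed average.

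For $1\le a\le b$, let $F_{a,b}$ be the measure with density $f$ on $[a^2,b^2]$. It has mass $1/a-1/b$ and first moment $b-a$. For $a<b$, its normalization $P_{a,b}$ therefore has mean $ab$.

**Definition 2.** Fix $k$. A finite measure is *$w$-mixable* if it is a nonnegative multiple of the sum of the laws of random variables $Y_1,\dots,Y_k$ with $Y_1+\dots+Y_k=kw$.

After a random permutation, the $Y_i$ may be taken to be identically distributed. A nonzero $w$-mixable measure with bounded support has mean $w$. A countable sum of $w$-mixable measures is $w$-mixable if its mass is finite. We use the following theorem of Wang and Wang (2016); see also Wang (2015, Section 2.2).

**Lemma 1** (Joint Mixability). *For $i=1,\dots,k$, let $P_i$ be a probability distribution with a nonincreasing density on $[a_i,b_i]$ and mean $m_i$. Suppose $\sum_im_i=kw$ and*
$$\sum_i(m_i-a_i)\ge\max_i(b_i-a_i). \tag{3}$$
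*Then there are random variables with laws $P_1,\dots,P_k$ and constant sum $kw$. In particular, $\sum_iP_i$ is $w$-mixable.*

(The published statement also requires $\sum_i(b_i-m_i)\ge\max_i(b_i-a_i)$. For nonincreasing densities this follows from (3).) Taking $k$ copies of $P_{a,b}$, we find that
$$F_{a,b}\text{ is }ab\text{-mixable whenever }b\le(k-1)a. \tag{4}$$

For the rest of this section, assume that $R>1$ and
$$R\le k-2,\qquad\text{or}\qquad R\le k-1\ \text{ and }\ k\ge11. \tag{5}$$
In either case $k\ge4$.

**Lemma 2** (Targets with Two Values). *Assume (5), and let $1<u<R<w\le uR$. Then $F_{1,R}$ is the sum of a $u$-mixable measure and a $w$-mixable measure.*

**Proof.** Define $s>1$ and $Z$ by
$$s^2-1=k(u-1),\qquad kw=R(k+Z).$$
Then $0<Z\le s^2-1$. Also $s>u$, because $k>u+1$, and
$$s-u=(s-1)(k-1-s)/k. \tag{6}$$

Call a decomposition $F_{1,R}=G+H$ *admissible* if $H$ is $w$-mixable and $G$ has a nonincreasing density on $[1,\infty)$ that vanishes beyond $s^2$. It suffices to find an admissible decomposition with
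$$\int(y-u)\,dG\ge0. \tag{7}$$
Indeed, let $t=w/R\le u$. By (4), the decomposition $F_{1,t}+F_{t,R}$ is admissible, and it satisfies the reverse of (7). Some convex combination of the two decompositions is then admissible and satisfies (7) with equality. Its part $G$ is nonzero, since $w\ne R$, and has mean $u$. As $k(u-1)=s^2-1$, Lemma 1 shows that $G$ is $u$-mixable.

If $s\ge R$, take $H=0$. Assume from now on that $s<R$.

*Case 1: $Z<u-1$, and either $R\le k-2$ or $Z\le k-5$.* Define $x_0=u$ and
$$Rx_i+(k-1)x_{i+1}=kw,\qquad i\ge0. \tag{8}$$
Since $Z<u-1$, we have $x_1<R$. Moreover $x_1>R(k-R)/(k-1)\ge1$. The recursion is affine with slope in $[-1,0)$. Hence all $x_i$ lie between $x_0$ and $x_1$, and so in $(1,R)$.

Apply Lemma 1 to one copy of $P_{x_i,R}$ and $k-1$ copies of $P_{1,x_{i+1}}$. The left side of (3) is
$$x_i(R-x_i)+(k-1)(x_{i+1}-1)=k(w-1)-(x_i^2-1).$$
This is at least $R^2-x_i^2$, because $k(w-1)\ge R^2-1$. It is at least $x_{i+1}^2-1$ if $x_{i+1}\le k-2$. The same holds if $x_i\le R-1$, since then $x_i(R-x_i)\ge R-1\ge x_{i+1}-1$. If both alternatives failed, we would have $R>k-2$ and, by (8), $k+Z>(R-1)+(k-2)>2k-5$. The hypothesis of Case 1 excludes this.

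There are therefore positive numbers $\gamma_0=1,\gamma_1,\gamma_2,\dots$ such that each measure $\gamma_iF_{x_i,R}+\gamma_{i+1}F_{1,x_{i+1}}$ is $w$-mixable. The first $N$ of these measures sum to
$$F_{u,R}+(\gamma_1+\dots+\gamma_{N-1})F_{1,R}+\gamma_NF_{1,x_N}.$$
This sum has mean $w$, and $x_N<R<w$. Consequently
$$(\gamma_1+\dots+\gamma_{N-1})(1-1/R)(w-R)\le\int(y-w)\,dF_{u,R},$$
so $\Gamma=\sum_{i\ge1}\gamma_i$ is finite. Thus $H=(F_{u,R}+\Gamma F_{1,R})/(1+\Gamma)$ is $w$-mixable. The remainder $G=F_{1,u}/(1+\Gamma)$ gives an admissible decomposition satisfying (7).

*A construction for the remaining cases.* Suppose $x_1,\dots,x_k\in[1,s]$ have sum $k+Z$ and satisfy
$$\sum_ix_i(R-x_i)\ge R^2-\min_ix_i^2, \tag{9}$$
$$\sum_i\frac{(x_i-1)(x_i-u)}{R-x_i}\ge0. \tag{10}$$
By (9) and Lemma 1, $\sum_iP_{x_i,R}$ is $w$-mixable. Let the weights $c_i$ be proportional to $x_i/(R-x_i)$ and sum to one. Then $H=\sum_ic_iF_{x_i,R}$ and $G=\sum_ic_iF_{1,x_i}$ form an admissible decomposition, and (10) is equivalent to (7). Note that (9) holds whenever $s\le R-1$, since each of its $k$ terms is then at least $R-1$.

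Put $z=Z/(s-1)$, so that $z\le s+1<k$. For an integer $q$ with $1\le q<k$, the *$q$-tuple* will mean the list of $k$ numbers with $q$ entries equal to $s$ and the others equal to
$$a=1+\frac{(z-q)(s-1)}{k-q}<s. \tag{11}$$
Its sum is $k+Z$. Define
$$\Lambda=\frac{s-u}{R-s}\cdot\frac{R-1}{u-1}=\frac{(k-1-s)(R-1)}{(s+1)(R-s)}.$$
For $1\le a<R$ we have $(u-a)/(R-a)\le(u-1)/(R-1)$. It follows that
$$\text{the $q$-tuple lies in }[1,s]^k\text{ and satisfies (10) if }\ q\le z\le q(1+\Lambda). \tag{12}$$
The last expression for $\Lambda$ decreases in $R$. Setting $R=k-1$ gives
$$\Lambda\ge(k-2)/(s+1). \tag{13}$$

*Case 2: $Z\ge u-1$, and either $R\le k-2$ or $s\le k-3$.* In this case at least one of the inequalities $s\le R-1$ and $R\le k-2$ holds.

If $z\le1$, take $(x_1,\dots,x_k)=(1+Z,1,\dots,1)$. Then (10) holds because $1+Z\ge u$. Condition (9) holds if $s\le R-1$, as noted above. If $R\le k-2$, its last $k-1$ terms suffice.

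Now let $z>1$. We first show that $\Lambda\ge1$. For $s\le k-3$ this follows from (13). For $R\le k-2$ it follows by setting $R=k-2$ and using
$$(k-1-s)(k-3)-(s+1)(k-2-s)=(k-3-s)^2+k-4\ge0 .$$
Take $q=\lceil z/(1+\Lambda)\rceil$. Then $q\le\lceil z/2\rceil\le z$, so (12) applies.

It remains to verify (9) when $R\le k-2$. Put $\xi=s(R-s)/(R-1)$. Dividing (9) by $R-a$, we see that it is implied by $q\xi+(k-q-1)a\ge R$, and hence by
$$q\xi+(z-q)(s-1)\frac{k-q-1}{k-q}\ \ge\ q-1. \tag{14}$$
We have
$$\xi\Lambda=\frac{s(k-1-s)}{s+1}\ge\frac23 .$$
For $s\ge2$ this holds because $k-1-s>1$, and for $s<2$ because $s(3-s)\ge2$. The choice of $q$ also gives $z>(q-1)(1+\Lambda)$. There are three possibilities.

(i) If $q=1$, or if $q=2$ and $\xi\ge1/2$, then (14) is immediate.

(ii) If $q=2$ and $\xi<1/2$, then $s\ge z-1>\Lambda>2s(k-1-s)/(s+1)$, which forces $s>5/3$. The left side of (14) is then at least $4/(3\Lambda)+(\Lambda-1)/3\ge1$.

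(iii) If $q\ge3$, then $s-1\ge z-2>2$ and $k-q>z-q>1$. The left side of (14) is then at least $2/\Lambda+(q-1)\Lambda-1\ge q$.

*Case 3: neither Case 1 nor Case 2 applies.* Then $R>k-2$, so $k\ge11$. If $s\le k-3$, then $u-1\le k-6+8/k<k-5$, and one of the earlier cases would apply. Hence
$$k-3<s<R\le k-1,\qquad u>k-5+8/k,\qquad Z\ge\min\{u-1,k-5\}>k-6. \tag{15}$$
By (13), $\Lambda>4/5$. Take $q=\lceil5z/9\rceil$, which is at most $k-4$, and define $a$ by (11).

Suppose first that $(k-q-1)a\ge R$. Then $a>1$, so (12) applies, and the $k-q$ entries equal to $a$ already give (9). This settles every $q\ge3$. For such $q$ we have $z>9(q-1)/5\ge6q/5$, and therefore
$$(k-q-1)(a-1)>\tfrac q5\cdot7\cdot\tfrac34>q .$$

There remains the situation $q\in\{1,2\}$ and $(k-q-1)a<R$. Here we replace $P_{a,R}$ by a distribution with mean $\nu=aR$ and a shorter support. For $q=1$, (15) gives $a>1-4/(k-1)\ge3/5$. For $q=2$, the inequality $z>9/5$ gives $a>4/5$. Since also $\nu<(k-1)^2/(k-q-1)$,
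$$5<\nu<k+\frac1{k-2}\quad(q=1),\qquad 5<\nu<k+\frac32\quad(q=2). \tag{16}$$

Let $b=\min\{\nu,k-3\}$, so that $5<b<s$. For $1\le r<b$, let $L_r$ be the measure on $[1,b^2]$ with density
$$\min\{f(y),f(r^2)\}-f(b^2)=\int_{r^2}^{b^2}1_{\{y\le v\}}\,\tfrac34v^{-5/2}\,dv. \tag{17}$$
Its mass is $h(r)-h(b)$, where $h(r)=3/(2r)-1/(2r^3)$ is decreasing.

By (17), $L_r$ is a mixture of uniform distributions on intervals $[1,v]$, with weights proportional to $(1-1/v)v^{-3/2}$ on $[r^2,b^2]$. The factor $1-1/v$ is increasing, so the mean of $v$ is at least $rb$. The mean of $L_r$ is thus at least $(1+rb)/2$. On the other hand, the mean of $L_1$ is at most $b\le\nu$, because its density divided by $f$ is decreasing.

Put $r_0=(2\nu-1)/b>1$. If $b=\nu$, then $r_0<2$. If $b=k-3$, then $b\ge8$ and $r_0\le3$ by (16). In both cases $r_0<b$, and by continuity some $r\in[1,r_0]$ gives $L_r$ the mean $\nu$. The mass of this $L_r$ is at least
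$$\min\{h(2)-h(5),\ h(3)-h(8)\}>1/4 .$$
Let
$$m=\frac{k-q}q\Big(\frac1s-\frac1R\Big)\le\frac{k-1-s}{qs}<\frac14, \tag{18}$$
and let $L$ be $L_r$ scaled down to mass $m$. Set $H=F_{s,R}+L$ and $G=F_{1,s}-L$. By (17), the density of $G$ is nonnegative and nonincreasing.

The measure $H$ is a multiple of $qP_{s,R}+(k-q)L/m$, and $qsR+(k-q)\nu=kw$. For these $k$ distributions, the left side of (3) is at least $(k-2)(\nu-1)$. This is at least $b^2-1$, and it exceeds $4(k-2)>R^2-s^2$. Hence the decomposition is admissible.

Finally, $\int(y-u)\,dG=(1-1/s)(s-u)-m(\nu-u)$. By (6) and (18), inequality (7) follows from
$$(\nu-u)/q\le(s-1)^2/k .$$
The right side exceeds $k-8+16/k$, which is at least $49/11$. For $q=2$, the left side is below $13/4$ by (15) and (16). For $q=1$, it is below $5+1/(k-2)-8/k$. This suffices, since $k+24/k\ge13+2/11>13+1/(k-2)$ for $k\ge11$. ∎

We pass to general targets by an extreme point argument. It is a finite version of the characterization of extreme mean preserving contractions by Kleiner, Moldovanu and Strack (2021) and Arieli et al. (2023).

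**Lemma 3** (General Targets). *Let $W$ be achievable in an M/M/1 system for which (5) holds. Then $F_{1,R}=\sum_{j\in E}G_j$, where $G_j$ has mass $\rho_j$ and is $W_j$-mixable.*

**Proof.** Classes with equal targets may be merged, and their measure shared in proportion to their loads. So assume $W_1<\dots<W_J$. Let $Q$ be the set of vectors $p\ge0$ with $\sum_jp_j=\rho$ and
$$\sum_{j\le l}p_jW_j\ge\alpha\Big(\sum_{j\le l}p_j\Big),\qquad l=0,\dots,J, \tag{19}$$
with equality for $l=J$. Since $\alpha$ is convex, $Q$ is convex. It is also compact and contains $(\rho_1,\dots,\rho_J)$. The mass vectors for which the required decomposition exists form a convex set. It therefore suffices to treat an extreme point $p$ of $Q$.

Delete the zero entries of $p$. The indices at which (19) is tight divide the remaining entries into consecutive groups. No group has three or more members. Otherwise we could perturb three consecutive masses within it, in either direction, while preserving their sum and their $W$-weighted sum. This would affect only slack constraints.

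Consider a group that occupies $[v,v']$, and let $a=1/(1-v)$ and $b=1/(1-v')$. Over this group, $\sum p_j$ and $\sum p_jW_j$ equal the mass and the first moment of $F_{a,b}$. If the group has one member, apply (4).

If it has two members, with targets $W'<W''$, then $W'<ab<W''$. Choose $t\in(a,b)$ so that $F_{a,t}$ has the mass of the first member. By (19), $W'\ge at$, and hence $W''\le tb$. The map $y\mapsto y/a^2$ carries $F_{a,b}$ to a multiple of $F_{1,b/a}$. Lemma 2 applies with $u=W'/a^2$, $w=W''/a^2$, and $b/a\le R$ in place of $R$. The two resulting parts have the required masses, because these are determined by the total mass and first moment.

Summing over the groups completes the proof. ∎

## 4. The Critical Number of Rules in M/M/1 Systems

Consider all M/M/1 systems with load $\rho$ and $\max_j\rho_j\le\delta$. Let $\epsilon_k(\rho,\delta)$ be the supremum, over these systems and their achievable vectors $W$, of
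$$\min\ \max_j\Big|\sum_{i=1}^k\theta_iW_j^{\pi_i}-W_j\Big|,$$
where the minimum is over all randomizations of $k$ rules with arbitrary probabilities.

**Definition 3.** The *critical number* $K(\rho)$ is the least $k$ such that $\epsilon_k(\rho,\delta)\to0$ as $\delta\downarrow0$.

**Theorem 3** (The Critical Number). *Let $0<\rho<1$ and $R=1/(1-\rho)$.*

(a) *If $k<R+1$, then $\lim_{\delta\downarrow0}\epsilon_k(\rho,\delta)\ge(R-1)(R+1-k)/k>0$.*

(b) *If $k\ge R+2$, or if $k\ge\max\{R+1,11\}$, then with $N=\lceil\delta^{-1/2}\rceil$,*
$$\epsilon_k(\rho,\delta)\le2R^3\sqrt\delta\,\Big(1+\sqrt{\tfrac12\ln(2kN)}\Big).$$
*This accuracy is attained with equal probabilities.*

(c) *$\lim_{\delta\downarrow0}\epsilon_3(1/2,\delta)>0$.*

*Consequently $\lceil R\rceil+1\le K(\rho)\le\lceil R\rceil+2$ for every $\rho$. The lower bound is exact for all $\rho>8/9$, and the upper bound is exact at $\rho=1/2$.*

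**Proof.** (a) Take the FIFO target $W_j=R$, and let $\delta\le\rho$. Some rule has probability at least $1/k$. By (1), its last class has sojourn time at least $g(\rho-\delta)$ under that rule, and at least 1 under the others. The error for this class is at least $1+(g(\rho-\delta)-1)/k-R$. Let $\delta\downarrow0$.

(b) Take the measures $G_j$ of Lemma 3. Independently for each class $j$, draw a vector $(Y_{j1},\dots,Y_{jk})$ whose entries have law $G_j/\rho_j$ and average exactly $W_j$. Let $U_{ji}=g^{-1}(Y_{ji})\in[0,\rho]$, and let rule $\pi_i$ rank the classes by increasing $U_{ji}$. Ties have probability zero.

Put $D_i(x)=\sum_j\rho_j1_{\{U_{ji}\le x\}}$. Since $\sum_jG_j=F_{1,R}$, the expectation of $D_i(x)$ is $x$ for $0\le x\le\rho$. Let $\eta=\sqrt{\delta\ln(2kN)/2}$. As $\sum_j\rho_j^2\le\delta$, Hoeffding's inequality gives
$$\mathrm{Prob}\{|D_i(x)-x|>\eta\}\le2e^{-2\eta^2/\delta}=1/(kN).$$
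With positive probability, therefore, $|D_i(x)-x|\le\eta$ for all $i$ and all $x=l\rho/N$ with $1\le l<N$. Fix such an outcome. By monotonicity, $|D_i(x)-x|\le\eta+\sqrt\delta$ throughout $[0,\rho]$.

Under $\pi_i$, class $j$ occupies $[D_i(U_{ji}-),D_i(U_{ji})]$. Every point of this interval is within $\eta+\sqrt\delta$ of $U_{ji}$. Since $0<g'\le2R^3$ on $[0,\rho]$, (1) yields
$$|W_j^{\pi_i}-Y_{ji}|\le2R^3(\eta+\sqrt\delta).$$
Averaging over $i$ proves (b).

(c) Take $J$ classes of load $\delta=1/(2J)$, with $J$ a multiple of 50. Call classes of total load $0.49$ *fast* and give them the target $1.963$. Call the others, of total load $0.01$, *slow* and give them the target $3.813$. Then
$$0.49\cdot1.963>\alpha(0.49),\qquad0.49\cdot1.963+0.01\cdot3.813=1=\alpha(1/2).$$
Since $\alpha$ is convex, this vector is achievable.

Suppose three rules meet it to within $\eta<0.03$. Let $v_i\le0.01$ be the total load of the classes that rule $i$ ranks below all fast classes. Each such class has sojourn time at least $g(0.49)>3.844$ under rule $i$. No class can therefore be of this kind in all three rules, and so $v_1+v_2+v_3\le0.02$.

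Under rule $i$, its last fast class has sojourn time at least $(1/2+v_i+\delta)^{-2}$. Under the other rules, that class has sojourn time at least 1. Hence
$$\theta_i\le(0.963+\eta)\,\varphi(v_i+\delta),\qquad\text{where }\ \varphi(v)=\frac{(1/2+v)^2}{1-(1/2+v)^2}.$$
The function $\varphi$ is increasing and convex. Summing over $i$ gives
$$1\le(0.963+\eta)\,[\varphi(\delta)+2\varphi(0.01+\delta)].$$
At $\eta=\delta=0$, the right side equals $0.963\,(1/3+5202/7399)<0.999$. Thus $\eta$ stays bounded away from zero as $\delta\downarrow0$.

The final assertions follow, since $\rho>8/9$ implies $\lceil R\rceil+1\ge11$. ∎

The proofs in Sections 3 and 4 use the queue only through (1) and the convex hull of these vectors. They therefore apply to a second family of models.

**Corollary 1** (Nonpreemptive Systems). *Consider nonpreemptive M/G/1 systems with arrival rates $\lambda_j$ and class dependent service times $V_j$ of finite variance. Theorem 3 holds for the expected delays in queue, measured in units of $W_0=\frac12\sum_j\lambda_j\mathrm E V_j^2$.*

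**Proof.** By Cobham's (1954) formula, the expected delays under an absolute priority rule are $W_0$ times the values in (1). The performance space is the convex hull of these vectors (Gelenbe and Mitrani 1980). ∎

For loads $\rho\le8/9$ other than $1/2$, we have not determined which of the two values in Theorem 3 is the critical number.
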